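# The maximum number of stationary and periodic Nash equilibria in scalar discrete-time linear quadratic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar discrete-time linear quadratic (LQ) game with two agents has at most three stationary linear feedback Nash equilibria when each agent penalizes only the squares of the state and of her own input. We determine what replaces this bound for general positive definite stage costs, for any number $N\ge 2$ of agents with scalar inputs, and for linear feedback policies of any period $T$. The maximum number of nondegenerate $T$-periodic equilibria is exactly
$$1+2^T+2^{2T}+\dots+2^{NT}.$$
For generic games, the bound counts all $T$-periodic linear feedback equilibria. A single time-invariant game attains it for every $T$ simultaneously, and so do all nearby games. In particular, the maximum for stationary policies is seven with two agents and $2^{N+1}-1$ with $N$ agents. The upper bound comes from rewriting the coupled Riccati recursion as a system of quadratic equations. The matching example makes every complex solution of the equilibrium equations real and stabilizing.

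## I. INTRODUCTION

Dynamic games model agents who act on a common system while pursuing different objectives. A Nash equilibrium predicts their behavior, but a game may have several equilibria with very different costs. Their number limits what the model can predict, and it bounds from below the work of any method that lists them. LQ games are the simplest continuous setting in which this number can be studied, and sharp counts are scarce even there.

In the differential setting, the scalar case is well understood for *separable* stage costs $q_ix^2+r_iu_i^2$. Engwerda showed that there are at most three equilibria with two agents and at most $2^N-1$ with $N$ agents [1], [2].

In discrete time the equilibrium equations are cubic rather than quadratic. Nortmann et al. [3] studied the separable two-agent game graphically. Salizzoni, Ouhamma and Kamgarpour [4] reduced it to a quintic with a Gröbner basis and proved that it has between one and three equilibria. For $N$ agents they recorded the Bézout bound $3^N$, and they reported that their elimination did not finish for $N=3$. The separable $N$-agent game, with up to $2^N-1$ equilibria, is treated in [5], and its discounted version in [6]. The known counts therefore agree with those of continuous time, despite the higher degree.

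These results have two restrictions. First, the costs exclude the other agents' inputs and all products of different variables. Such terms appear as soon as an agent penalizes an output with direct feedthrough. Second, only stationary policies are counted. Salizzoni, Hall and Kamgarpour [7] proved that cycles of the Riccati recursion are periodic equilibria of the time-invariant game. They observed such cycles numerically for vector states and left their existence unproved.

**Contribution:** We remove both restrictions for scalar games with $N\ge2$ agents and linear feedback policies.

- We prove that there are at most $\sum_{j=0}^N2^{jT}$ nondegenerate $T$-periodic equilibria. For generic games, nondegeneracy need not be assumed.
- We construct an open set of time-invariant games with positive definite costs that attain this bound for all $T$ at once.
- For two agents with positive definite costs, we show that the stationary equilibria number at most seven or form one explicit line. We give a game with seven that can be checked by hand.
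- We transfer the lower bound to games without cross terms and with $N+1$ states. This yields equilibria of every least period for the cost structure of [7].

## II. PROBLEM STATEMENT

**Notations.** We write $[N]=\{1,\dots,N\}$. Vectors and sequences carry the supremum norm. We set
$$D(N,T)=\sum_{j=0}^N2^{jT}=\frac{2^{(N+1)T}-1}{2^T-1}.$$

**Setting.** There are $N\ge2$ agents, and the state evolves as
$$x_{t+1}=ax_t+\sum_{i=1}^Nu_{i,t},\qquad x_t,\,u_{i,t}\in\mathbb R .$$
Nonzero input coefficients $b_i$ can be absorbed into the inputs. From an initial time $\tau$, agent $i$ pays
$$J_i=\sum_{t\ge\tau}\ell_i(x_t,u_t),\qquad \ell_i(v)=v^\top W_iv,\quad v=(x,u_1,\dots,u_N),$$
where $W_i$ is symmetric. We call $(a,W_1,\dots,W_N)$ the *data*.

**Assumption 1.** There is $q>0$ such that $\ell_i(x,u)\ge qx^2$ for all $i$, $x$ and $u$.

A *game* is a choice of data satisfying Assumption 1. This includes the games of [4]. A game is *positive definite* if every $W_i$ is.

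**Assumption 2** (linear feedback)**.** The policies are $u_{i,t}=-k_{i,t}x_t$, where $k=(k_t)_{t\ge0}$ is a bounded sequence in $\mathbb R^N$.

**Definition 1.** The sequence $k$ is a *Nash equilibrium* if, for every agent $i$, every initial time and every initial state, her policy minimizes $J_i$ over all of her input sequences while the other agents keep their feedback policies. It is *$T$-periodic* if $k_{t+T}=k_t$ for all $t$, and *stationary* if it is $1$-periodic.

Here $T$ need not be the least period, and distinct time shifts of a sequence count separately. We write
$$v_t=(1,-k_t),\qquad z_t=a-\sum_{i}k_{i,t},$$
so that the closed loop is $x_{t+1}=z_tx_t$. We call $k$ *stabilizing* if $x_t\to0$ from every initial time and state.

## III. THE EQUILIBRIUM EQUATIONS

We first describe the equilibria by cubic equations. We then trade these for quadratic equations, whose solutions can be counted sharply.

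### A. A cubic system

Define linear forms $L=(L_0,\dots,L_N)$ and quadratic forms $F=(F_0,\dots,F_N)$ in $v=(x,u)$ by
$$L_0=ax+\sum_ju_j,\qquad L_i=-\frac12\frac{\partial\ell_i}{\partial u_i},\qquad F_0=x^2,\qquad F_i=\ell_i+L_0L_i\qquad(i\in[N]).$$
Note that $L_0(v_t)=z_t$.

**Lemma 1.** A bounded sequence $k$ is a Nash equilibrium if and only if it is stabilizing and
$$L_i(v_t)=z_t\,F_i(v_{t+1})\qquad\text{for all }i\in[N]\text{ and all }t. \tag{P}$$
In that case the cost of agent $i$ from time $t$ is $F_i(v_t)x_t^2$.

*Proof.* Let $k$ be an equilibrium. Any agent can bring the state to zero in one step and keep it there, so all equilibrium costs are finite. By Assumption 1, $k$ is stabilizing. Write the cost from time $t$ as $p_{i,t}x_t^2$. Then
$$p_{i,t}=\ell_i(v_t)+z_t^2p_{i,t+1},\qquad L_i(v_t)=z_tp_{i,t+1}. \tag{1}$$
The first identity splits off one stage. The second is the first-order condition for a deviation at time $t$ alone. Together they give $p_{i,t}=F_i(v_t)$, and hence (P).

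Conversely, let $k$ be a stabilizing solution of (P), and put $p_{i,t}=F_i(v_t)$. This sequence is bounded and satisfies (1). Summing the first identity along the trajectory shows that the cost from time $t$ is $p_{i,t}x_t^2$. In particular $p_{i,t}>0$.

Fix the other agents' policies. The function $\ell_i(x_t,u_t)+p_{i,t+1}x_{t+1}^2$ is convex in $u_{i,t}$. By (1), it is minimized at $-k_{i,t}x_t$, with value $p_{i,t}x_t^2$. Every deviation therefore satisfies
$$\ell_i(x_t,u_t)\ge p_{i,t}x_t^2-p_{i,t+1}x_{t+1}^2 .$$
A deviation of finite cost has $x_t\to0$. Summing shows that it costs at least $p_{i,\tau}x_\tau^2$. ∎

For $T$-periodic sequences, (P) is a system of $NT$ equations of degree at most three in $NT$ unknowns. Let $Z_T\subset\mathbb C^{NT}$ be its solution set. A $T$-periodic equilibrium is *nondegenerate* if the Jacobian of this system is nonsingular there. It is then an isolated point of $Z_T$.

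**Remark 1.** In [4], agents may deviate only to constant gains. For a nonzero initial state, this gives the same stationary equilibria. Indeed, an equilibrium in that sense has $|z|<1$ and makes $\ell_i(1,-k)/(1-z^2)$ stationary in $k_i$, which is (P) with $T=1$.

### B. A quadratic system

Bézout's theorem applied to (P) gives the bound $3^{NT}$. To improve it we use two standard facts.

- **Bézout's inequality** [8, Example 12.3.1]. The common zero set in $\mathbb C^m$ of $m$ polynomials of degree at most two has at most $2^m$ irreducible components, of all dimensions together.
- **Persistence of isolated zeros** [9, Section 5.2]. Suppose that $m$ holomorphic functions of $m$ variables have an isolated common zero, and fix a small ball around it. Then every sufficiently small perturbation has a finite, nonempty set of zeros in that ball.

**Lemma 2.** For arbitrary real data, $Z_T$ has at most $D(N,T)$ isolated points. If the linear map $L$ is invertible, the following also hold.

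1. If $Z_T$ has $D(N,T)$ isolated points, then it has no other points.
2. If $F$ has no zero in $\mathbb C^{N+1}\setminus\{0\}$, then $Z_T$ is finite.

*Proof.* Assume first that $L$ is invertible. Then $z_t\ne0$ at every point of $Z_T$, since otherwise (P) would give $L(v_t)=0$ with $v_t\neq0$.

Let $Y\subset\mathbb C^{(N+1)T}$ be the solution set of
$$L(y_t)=F(y_{t+1}),\qquad t\in\mathbb Z/T\mathbb Z. \tag{Q}$$
It has at most $2^{(N+1)T}$ irreducible components. The origin is an isolated point of $Y$, because the Jacobian there is block diagonal with blocks $L$.

Let $Y^\circ$ be the open subset of $Y$ on which the first coordinate $\lambda_t$ of every $y_t$ is nonzero. On this set write $y_t=\lambda_t(1,-k_t)$. The component of (Q) with index $0$ reads
$$\lambda_tz_t=\lambda_{t+1}^2. \tag{2}$$
Given (2), the remaining components are equivalent to (P).

For a fixed $k\in Z_T$, equations (2) determine all the $\lambda_t$ from $\lambda_T=\lambda_0\neq0$, subject to the single condition
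$$\lambda_0^{2^T-1}=\prod_{t=0}^{T-1}z_t^{2^t}.$$
The right-hand side is nonzero. Hence the continuous map $Y^\circ\to Z_T$, $y\mapsto k$, is onto, and each fiber has exactly $2^T-1$ points.

The fiber over an isolated point of $Z_T$ consists of isolated points of $Y$. If $Z_T$ has $M$ isolated points, then
$$(2^T-1)M+1\le2^{(N+1)T},$$
that is, $M\le D(N,T)$. When equality holds, these fibers and the origin exhaust the components of $Y$. This proves 1).

Under the hypothesis of 2), there is $c>0$ with $\|F(y)\|\ge c\|y\|^2$. Applying (Q) at an index that maximizes $\|y_{t+1}\|$ gives $\|y_{t+1}\|\le\|L\|/c$. Thus $Y$ is a bounded complex algebraic set, so it is finite. Therefore $Z_T$ is finite.

Finally, let $L$ be singular. The determinant of $L$ is a polynomial in the data, and it is nonzero for separable costs with $a\neq0$ and $r_i>0$. So arbitrarily small perturbations make $L$ invertible. If $Z_T$ had more than $D(N,T)$ isolated points, persistence would contradict the case already proved. ∎

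**Remark 2.** For invertible $L$, system (Q) says that the backward Riccati recursion is the quadratic map $L^{-1}F$ of projective $N$-space. The number $D(N,T)$ is the classical number of fixed points of a holomorphic self-map of that space of degree $2^T$ [10]. The counting device in the proof is the one used for eigenvectors of tensors [11].

## IV. THE MAXIMUM NUMBER OF NASH EQUILIBRIA

Lemma 2 counts complex solutions, whereas an equilibrium must be real and stabilizing. We now show that these two requirements do not lower the maximum.

### A. Main result

**Theorem 1.** Let $N\ge2$. Under Assumptions 1 and 2, the following statements hold.

1. For every $T\ge1$, every game has at most $D(N,T)$ nondegenerate $T$-periodic Nash equilibria.
2. There is a nonzero polynomial in the data such that every game at which it does not vanish has at most $D(N,T)$ $T$-periodic Nash equilibria in total, for every $T\ge1$.
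3. There is a nonempty open set of positive definite games, each of which has exactly $D(N,T)$ $T$-periodic Nash equilibria for every $T\ge1$, all nondegenerate. These games have equilibria of every least period, and uncountably many aperiodic ones.
4. In a positive definite game with $N=2$, either there are at most seven stationary Nash equilibria, or they form the line $k_1+k_2=a$.

Before the proof, we compare the theorem with earlier work. For $T=1$ it gives $2^{N+1}-1$. So the bound of three in [4] and the count $2^N-1$ in [5] depend on separability, and the theorem gives their exact replacements.

The theorem also separates discrete from continuous time. For $\dot x=ax+\sum_iu_i$ with the same stage costs, the stationary Riccati equations are the $N$ quadratic equations $\ell_i+2L_0L_i=0$ at $v=(1,-k)$. They have at most $2^N$ isolated solutions, which is four for two agents.

Statement 3) is a dynamic counterpart of a theorem of McKelvey and McLennan [12]. They showed that the algebraic bound on regular totally mixed equilibria of finite games is attained.

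**Remark 3.** For separable costs, $F_i=q_ix^2-r_iu_i\big(ax+\sum_{j\ne i}u_j\big)$. Thus $F$ vanishes on each of the $N$ input axes, and (Q) with $T=1$ has $N$ solutions at infinity. For two agents this accounts for the drop from seven to five, the degree found in [4].

Our extremal games use cross terms. These can be exchanged for additional states, with Definition 1 read for a vector state.

**Corollary 1.** For every $N\ge2$ there is a time-invariant game
$$X_{t+1}=AX_t+\sum_{i}b_iu_{i,t},\qquad X_t\in\mathbb R^{N+1},\quad u_{i,t}\in\mathbb R,$$
with stage costs $X^\top Q_iX+r_iu_i^2$, $Q_i\succ0$ and $r_i>0$, that has at least $D(N,T)$ $T$-periodic linear feedback Nash equilibria for every $T$. Every least period occurs.

### B. Proof of Theorem 1

*a) A continuation lemma.* We will solve a limiting system in which signs can be chosen freely at each time, and then continue all of its solutions at once. This is the anti-integrable limit method of Aubry and Abramovici [13]; see also [14]. We prove the version that we need.

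Let $\mathcal B$ be the Banach space of bounded sequences $\mathbb Z\to\mathbb R^N$. A $C^1$ map $\Phi:\mathbb R^N\times\mathbb R^N\to\mathbb R^N$ induces a $C^1$ map $\widehat\Phi$ on $\mathcal B$ by $\widehat\Phi(w)_t=\Phi(w_t,w_{t+1})$.

**Lemma 3.** Let $\Omega\subset\mathbb R^N$ be finite, and let $\Phi^0$ be a $C^1$ map that vanishes on $\Omega\times\Omega$. Suppose that, for every $\sigma\in\Omega^{\mathbb Z}$, the derivative $\Lambda_\sigma=d\widehat{\Phi^0}(\sigma)$ is invertible with $\|\Lambda_\sigma^{-1}\|\le C$, where $C$ does not depend on $\sigma$.

Let $\rho>0$ be sufficiently small, and let $\Phi$ be sufficiently $C^1$-close to $\Phi^0$ on the closed $\rho$-neighborhood of $\Omega\times\Omega$. Then for every $\sigma\in\Omega^{\mathbb Z}$:

1. $\widehat\Phi$ has exactly one zero $w^\sigma$ with $\|w^\sigma-\sigma\|\le\rho$, and $d\widehat\Phi(w^\sigma)$ is invertible.
2. The value $w^\sigma_t$ determines $\sigma_t$, and $w^\sigma$ is $T$-periodic if and only if $\sigma$ is.

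*Proof.* Take $\rho$ so small that the closed $\rho$-balls around the points of $\Omega$ are disjoint, and that
$$\|d\widehat{\Phi^0}(w)-\Lambda_\sigma\|\le\frac1{4C}\quad\text{whenever }\|w-\sigma\|\le\rho .$$
This is possible uniformly in $\sigma$ because $\Omega\times\Omega$ is finite. For $\Phi$ close enough to $\Phi^0$ we then have, again uniformly,
$$\|d\widehat\Phi(w)-\Lambda_\sigma\|\le\frac1{2C},\qquad\|\widehat\Phi(\sigma)\|\le\frac\rho{2C}.$$
Thus $w\mapsto w-\Lambda_\sigma^{-1}\widehat\Phi(w)$ maps the closed $\rho$-ball around $\sigma$ into itself and contracts it by a factor $1/2$. Its unique fixed point is $w^\sigma$. A Neumann series inverts $d\widehat\Phi(w^\sigma)$.

Since the balls are disjoint, $w_t^\sigma$ determines $\sigma_t$. Hence periodicity of $w^\sigma$ implies that of $\sigma$. Conversely, if $\sigma$ is $T$-periodic, then shifting $w^\sigma$ by $T$ gives a zero in the same ball, which must be $w^\sigma$. ∎

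*b) The extremal game.* Let $\varepsilon>0$. Reading agent $0$ as agent $N$, define
$$a=N+\tfrac14,\qquad \ell_{i-1}=x^2+(L_0+u_i)^2+\varepsilon^{-2i}(x+u_i)^2,\qquad i\in[N]. \tag{3}$$
Here $L_0$ is the next state, so each agent's cost involves the state, the next state and the input of the following agent. Assumption 1 holds.

Since $N\ge2$, agents $i-1$ and $i$ are different. Therefore
$$L_{i-1}=-(L_0+u_i),\qquad F_{i-1}=x^2+u_i(L_0+u_i)+\varepsilon^{-2i}(x+u_i)^2. \tag{4}$$
The map $L$ is invertible, because $L(v)=0$ forces $u=0$ and then $x=0$. With a prime denoting time $t+1$, system (P) becomes
$$k_i-z\Big(2+k_i'(k_i'-z')+\varepsilon^{-2i}(k_i'-1)^2\Big)=0,\qquad i\in[N]. \tag{5}$$

We will find $N+1$ families of solutions, indexed by $j=0,\dots,N$. In family $j$ the closed loop has order $\varepsilon^{2j}$, and each of the last $N-j$ gains can lie on either side of $1$ at each time.

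*c) Proof of the theorem.*

*Proof of statement 1).* Nondegenerate equilibria are isolated points of $Z_T$, so Lemma 2 applies.

*Proof of statement 2).* Take the product of $\det L$ and the resultant of $F_0,\dots,F_N$. The resultant is a polynomial in the data that vanishes exactly when these forms have a common nonzero complex zero. Where the product is nonzero, Lemma 2 gives $|Z_T|\le D(N,T)$ for all $T$.

It remains to see that the product is not identically zero. Consider (3) with $\varepsilon^{-2}\ge N$, for which $L$ is invertible. If $F(v)=0$, then $x=0$, and (4) gives
$$u_i\Big(\sum_lu_l+(1+\varepsilon^{-2i})u_i\Big)=0\qquad\text{for all }i.$$
At an index maximizing $|u_i|$ we have $|\sum_lu_l|\le N|u_i|$, which forces $u_i=0$. Hence $v=0$.

*Proof of statement 3).* For each $j$ we make a substitution $w\mapsto k$, which is an affine bijection of $\mathbb R^N$ when $\varepsilon>0$. It turns the left-hand side of (5) into a map $\Phi^\varepsilon(w,w')$ that is polynomial in $(\varepsilon,w,w')$. We check the hypotheses of Lemma 3 at $\varepsilon=0$.

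**Family $j=0$.** Put $k_i=1+\varepsilon^iw_i$, so that $z=\frac14-\sum_i\varepsilon^iw_i$. Then
$$\Phi^0_i=1-\tfrac14\big(\tfrac{11}4+(w_i')^2\big)=\tfrac14\big(\tfrac54-(w'_i)^2\big).$$
Take $\Omega_0=\{\pm\sqrt5/2\}^N$. The derivative is
$$(\Lambda_\sigma\xi)_{i,t}=-\tfrac12\sigma_{i,t+1}\xi_{i,t+1}.$$
It is invertible on $\mathcal B$, and its inverse has norm $4/\sqrt5$.

**Families $j\in[N]$.** Put
$$k_i=w_i\ \ (i<j),\qquad z=\varepsilon^{2j}w_j,\qquad k_i=1+\varepsilon^{i-j}w_i\ \ (i>j),$$
and define $k_j=N+\frac14-z-\sum_{i\ne j}k_i$. The only term of (5) with a negative power of $\varepsilon$ becomes
$$z\,\varepsilon^{-2i}(k_i'-1)^2=\begin{cases}\varepsilon^{2(j-i)}w_j(w_i'-1)^2,&i<j,\\ w_j(k_j'-1)^2,&i=j,\\ w_j(w_i')^2,&i>j.\end{cases}$$
So $\Phi^\varepsilon$ is indeed polynomial in $\varepsilon$.

Write $\beta=j-\frac34>0$ and $s=\sum_{l<j}w_l$. At $\varepsilon=0$ we have $z=0$ and $k_j=\beta+1-s$. Hence
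$$\Phi_i^0=\begin{cases}w_i,&i<j,\\ \beta+1-s-w_j(\beta-s')^2,&i=j,\\ 1-w_j(w_i')^2,&i>j.\end{cases}$$
Let $\gamma=(\beta+1)/\beta^2$ and
$$\Omega_j=\big\{w:\ w_i=0\ \ (i<j),\quad w_j=\gamma,\quad w_i=\pm\gamma^{-1/2}\ \ (i>j)\big\}.$$
This set has $2^{N-j}$ points, and $\Phi^0$ vanishes on $\Omega_j\times\Omega_j$. The derivative is
$$(\Lambda_\sigma\xi)_{i,t}=\begin{cases}\xi_{i,t},&i<j,\\ -\beta^2\xi_{j,t}-\sum_{l<j}\big(\xi_{l,t}-2\beta\gamma\,\xi_{l,t+1}\big),&i=j,\\ -2\gamma\,\sigma_{i,t+1}\xi_{i,t+1}-\gamma^{-1}\xi_{j,t},&i>j.\end{cases}$$
Given $\eta\in\mathcal B$, the equation $\Lambda_\sigma\xi=\eta$ determines first the sequences $\xi_i$ with $i<j$, then $\xi_j$, and then those with $i>j$. The divisors have absolute values $1$, $\beta^2$ and $2\sqrt\gamma$. Thus $\Lambda_\sigma$ is invertible, with a bound on its inverse that does not depend on $\sigma$.

**Choice of the constants.** Fix $\rho\le1/(10N)$ small enough for Lemma 3 in all $N+1$ families. Define
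$$\kappa^0=(1,\dots,1),\qquad\kappa^j=(0,\dots,0,\,j+\tfrac14,\,1,\dots,1),$$
with the entry $j+\frac14$ in position $j$. These points are at mutual distance at least $1/4$.

Suppose that $w$ is within $\rho$ of $\Omega_j$. Then the corresponding gain is within $N\rho+O(\varepsilon)$ of $\kappa^j$, and $z$ is within $O(\varepsilon)$ of $0$ or $1/4$. We can therefore fix $\varepsilon$ so small that, in every family:

- $\Phi^\varepsilon$ lies strictly within the $C^1$ tolerance of Lemma 3;
- these gains are at distance less than $1/8$ from $\kappa^j$;
- these gains give $|z|<1/2$.

Now allow the data to vary near (3), keeping the substitutions $w\mapsto k$ fixed. The coefficients of (P) depend continuously on the data. So there is an open neighborhood $U$ of (3) on which $L$ stays invertible and the three properties hold, with (P) in place of (5). Neither $\varepsilon$ nor $U$ depends on a period.

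**Counting.** Take any game in $U$. For each $j$ and each $\sigma\in\Omega_j^{\mathbb Z}$, Lemma 3 gives a bounded real solution of (P) with $|z_t|<1/2$ for all $t$. Its restriction to $t\ge0$ is a Nash equilibrium by Lemma 1.

The gain $k_t$ determines $j$, through the nearest point $\kappa^j$, and then determines $\sigma_t$. Consequently the $T$-periodic sequences $\sigma$ give
$$\sum_{j=0}^N|\Omega_j|^T=\sum_{j=0}^N2^{(N-j)T}=D(N,T)$$
distinct $T$-periodic equilibria. At each of them the derivative is injective on $\mathcal B$, hence on $T$-periodic sequences, so they are nondegenerate. By part 1) of Lemma 2, $Z_T$ has no other points, and the count is exact.

Sequences $\sigma$ of least period $T$ give equilibria of least period $T$. The uncountably many choices of $(\sigma_t)_{t\geq 0}$ give distinct equilibria, of which only countably many are periodic.

Adding a small positive multiple of the identity to each $W_i$ in (3) gives a positive definite game in $U$. The positive definite games in $U$ therefore form the required nonempty open set.

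*Proof of statement 4).* Let $\{i,j\}=\{1,2\}$, and use $(k_j,z)$ as coordinates on the plane of gains. Completing the square gives
$$\ell_i(1,-k)=r_i\big[(z-m_i(k_j))^2+g_i(k_j)\big].$$
By positive definiteness, $r_i>0$, $m_i$ is real and affine, and $g_i$ has degree exactly two and is positive on $\mathbb R$. Then $L_i=r_i(m_i-z)$. With $h_i=1+m_i^2+g_i$, system (P) becomes
$$C_i:=m_i(k_j)(1+z^2)-z\,h_i(k_j)=0,\qquad i=1,2. \tag{6}$$
Both polynomials have degree exactly three. If $m_1$ and $m_2$ vanish identically, the real solutions form the line $z=0$, and all of them are equilibria.

Otherwise, say $m_1\not\equiv0$. We claim that $C_1$ is irreducible over $\mathbb C$. As a quadratic in $z$, its coefficients are coprime, since $h_1$ has no real root. Its discriminant is
$$h_1^2-4m_1^2=\big((m_1-1)^2+g_1\big)\big((m_1+1)^2+g_1\big).$$
The two factors are distinct real quadratics with the same leading coefficient and no real root. The discriminant therefore has four distinct roots and is not a square. This proves the claim.

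Suppose that $C_1$ and $C_2$ had a common factor. They would then define the same curve. By (6), away from $z=0$ this curve is invariant under replacing $z$ by $1/z$ with $k_2$ fixed, and also with $k_1$ fixed. The composition of these two maps fixes $z$ and adds $1/z-z$ to $k_2$. The roots of $C_1(\cdot\,,2)$ would thus be invariant under translation by $-3/2$. This is impossible, because that polynomial has degree two.

Hence $Z_1$ is finite, and Lemma 2 gives $|Z_1|\le7$. ∎

### C. Proof of Corollary 1

Take a positive definite game from statement 3). Let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$, and let $c=(a,1,\dots,1)^\top$. Set
$$A=e_0c^\top,\qquad b_i=e_i,\qquad r_i=r,\qquad Q_i=W_i-r\,e_ie_i^\top,$$
where $r>0$ is small enough that every $Q_i$ is positive definite.

With $x_t=c^\top X_t$ we have $X_{t+1}=(x_t,u_t)$, so $x_t$ follows the scalar dynamics. Moreover,
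$$\sum_{t\ge\tau}\big(X_t^\top Q_iX_t+ru_{i,t}^2\big)=X_\tau^\top Q_iX_\tau+\sum_{t\ge\tau}\ell_i(x_t,u_t).$$
When the other agents use $u_{j,t}=-k_{j,t}c^\top X_t$, agent $i$ therefore faces her scalar problem up to an additive constant. Each scalar equilibrium gives a distinct equilibrium of the new game with the same least period. ∎

## V. A NUMERICAL EXAMPLE

Seven stationary equilibria can be exhibited without a limit. Consider the symmetric two-agent game
$$x_{t+1}=\tfrac25x_t+u_{1,t}+u_{2,t},\qquad \ell_i=x_t^2+(x_{t+1}+40u_{j,t})^2+400u_{j,t}^2\quad(j\ne i).$$
Both costs are positive definite, and the plant is open-loop stable. By (6), both $k_1$ and $k_2$ must solve
$$20k(1+z^2)=z(1+1000k^2),\qquad z=\tfrac25-k_1-k_2. \tag{7}$$

**Unequal gains.** Here $z\neq0$, and $k_1,k_2$ are the two roots of (7). Thus
$$k_1k_2=\frac1{1000},\qquad k_1+k_2=\frac{1+z^2}{50z}=\frac25-z.$$
The last equality is $(3z-1)(17z-1)=0$, so $k_1+k_2$ equals $1/15$ or $29/85$. In both cases $(k_1+k_2)^2>4/1000$. This gives four real ordered pairs.

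**Equal gains.** Here (7) becomes
$$5200k^3-1080k^2+63k-1=0.$$
At $k=0,\frac1{20},\frac1{10},\frac15$ the left-hand side equals $-1,\frac1{10},-\frac3{10},10$. So there are three real roots, each with $0<z<2/5$.

All seven solutions are stabilizing, so by Lemma 1 they are exactly the stationary equilibria. The table gives rounded values for $x_0=1$. Each of the last two rows also occurs with the agents exchanged.

| $k_1$ | $k_2$ | $z$ | $J_1$ | $J_2$ |
|---|---|---|---|---|
| 0.0260 | 0.0260 | 0.348 | 1.99 | 1.99 |
| 0.0614 | 0.0614 | 0.277 | 7.87 | 7.87 |
| 0.1202 | 0.1202 | 0.160 | 29.1 | 29.1 |
| 0.0439 | 0.0228 | 1/3 | 1.74 | 4.26 |
| 0.3382 | 0.0030 | 1/17 | 1.01 | 229 |

## VI. CONCLUSION

For scalar discrete-time LQ games with $N\ge2$ agents and positive definite stage costs, the maximum number of nondegenerate $T$-periodic linear feedback Nash equilibria is $\sum_{j=0}^N2^{jT}$. With two agents, three equilibria become seven once the costs need not be separable, and $4^T+2^T+1$ once policies of period $T$ are allowed.

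In [4], two roots of the quintic can always be discarded. No such reduction exists for general costs, since on an open set of games every complex solution of every period is an equilibrium. We have not determined the maximum for the intermediate costs $q_ix^2+\sum_jr_{ij}u_j^2$, and we claim no upper bound for the vector games of Corollary 1.

## REFERENCES

[1] J. C. Engwerda, "Feedback Nash equilibria in the scalar infinite horizon LQ-game," *Automatica*, vol. 36, 2000.

[2] J. C. Engwerda, "The solution set of the N-player scalar feedback Nash algebraic Riccati equations," *IEEE Transactions on Automatic Control*, vol. 45, 2000.

[3] B. Nortmann, A. Monti, M. Sassano, and T. Mylvaganam, "Feedback Nash equilibria for scalar two-player linear-quadratic discrete-time dynamic games," *IFAC-PapersOnLine*, vol. 56, no. 2, 2023.

[4] G. Salizzoni, R. Ouhamma, and M. Kamgarpour, "Nash equilibria in scalar discrete-time linear quadratic games," *European Control Conference*, 2025; arXiv:2410.12544.

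[5] B. Nortmann, M. Sassano, and T. Mylvaganam, "Feedback Nash equilibria for scalar N-player linear quadratic dynamic games," arXiv:2411.19377, 2024.

[6] C. Cavalagli, A. Bemporad, and M. Zanon, "Characterization and computation of feedback Nash equilibria in scalar discounted N-player linear quadratic games," arXiv:2606.13087, 2026.

[7] G. Salizzoni, S. Hall, and M. Kamgarpour, "Bridging finite and infinite-horizon Nash equilibria in linear quadratic games," arXiv:2508.20675, 2025.

[8] W. Fulton, *Intersection Theory*, 2nd ed. Springer, 1998.

[9] P. Griffiths and J. Harris, *Principles of Algebraic Geometry*. Wiley, 1978.

[10] J. E. Fornæss and N. Sibony, "Complex dynamics in higher dimension I," *Astérisque*, vol. 222, 1994.

[11] D. Cartwright and B. Sturmfels, "The number of eigenvalues of a tensor," *Linear Algebra and its Applications*, vol. 438, 2013.

[12] R. D. McKelvey and A. McLennan, "The maximal number of regular totally mixed Nash equilibria," *Journal of Economic Theory*, vol. 72, 1997.

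[13] S. Aubry and G. Abramovici, "Chaotic trajectories in the standard map. The concept of anti-integrability," *Physica D*, vol. 43, 1990.

[14] R. S. MacKay and J. D. Meiss, "Cantori for symplectic maps near the anti-integrable limit," *Nonlinearity*, vol. 5, 1992.
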